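# Nearly Instance-Optimal Model Reduction for Bayesian Inverse Problems with Symmetric Coercive Forward Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reduced-order models that are built while the posterior is explored can lower the cost of Bayesian inversion dramatically. We ask how close this strategy can come to the best possible use of the full model on a given problem. We consider parametric symmetric positive definite systems with known spectral bounds, an atomless prior and a Lipschitz data misfit, and we count only full-order operations. We give an algorithm that starts from an empty basis and certifies the posterior to within $\delta$ in total variation. On every problem, its expected cost is within a logarithmic factor of the cost of any deterministic black-box method, even one tailored to that problem, that guarantees accuracy $\delta/50$ under slightly wider spectral bounds. The constant depends only on the condition number, the spectral margin and the number of observations. The logarithm of the noise level is unavoidable for deterministic methods and for randomized methods of Krylov type. The algorithm enriches the basis with vectors formed from residuals, and we prove that snapshots alone admit no such guarantee. In a porous-medium example with $p$ parameters and exponentially small noise, the algorithm uses $O(p^3)$ operations, whereas a data-independent Galerkin basis that resolves the noise level needs dimension of order $2^p$.

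**Keywords:** model reduction; inverse problem; instance optimality; certified error bounds; adaptive sampling

## 1. Introduction and motivation

In a Bayesian inverse problem governed by a partial differential equation, each likelihood evaluation requires the solution of a large system. Cui, Marzouk and Willcox [1] proposed projecting this system onto snapshots that are collected during posterior sampling. Their bases were much smaller than those built from the prior, because high accuracy is needed only where the data place the parameter. Their analysis relates the posterior error to the quality of a given basis. It does not bound the work needed to find the basis, which is delicate because the basis and the posterior must each be located with the help of the other. Nor does it say whether a different use of the full model could be far cheaper.

We answer both questions for linear, symmetric, uniformly coercive state equations. Fix a problem, and let $\mathrm{OPT}$ be the fewest full-order operations with which any deterministic method can guarantee its posterior. The method may be designed for this one problem. It may solve the system at any parameter with any right-hand side, and it may apply the operator to any vector at all parameters at once. Our main result, Theorem 9, is that a single algorithm attains total variation error $\delta$ with an expected number of operations at most

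$$
\mathrm{const}\cdot N_{\rm d}\,(\kappa/\varepsilon)^2\,\log(30\Lambda/\delta)\cdot \mathrm{OPT}.
$$

Here $N_{\rm d}$ is the number of observations, $\kappa$ is the ratio of the spectral bounds, and $\Lambda$ is the Lipschitz constant of the misfit, of order $\sigma^{-2}$ at noise level $\sigma$. The competing method must reach accuracy $\delta/50$ on all operator families whose spectral bounds are wider by the relative margin $\varepsilon$. The prior need only be atomless. We assume no decay of Kolmogorov widths, no identifiability and no warm start, and the factor involves neither the state dimension nor the parameter dimension. Work on the reduced model is not counted.

The algorithm has two main ingredients.

1. The reduced model gives sharp upper and lower bounds on the likelihood. The next parameter is drawn from the prior weighted by their difference.
2. At that parameter, the basis receives *corrections* formed from the residuals of two reduced problems, in addition to snapshots.

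The second ingredient addresses a difficulty peculiar to inference. A parameter is ruled out when its error bar misses the data. An error bar twice as long may rule out nothing, and the two likelihood bounds then differ exponentially. Approximation up to a constant factor, the usual goal of reduced basis theory, is therefore insufficient. Theorem 11 shows that every method that uses snapshots alone can be worse than $\mathrm{OPT}$ by an arbitrarily large factor. The corrections allow the basis to match the error bars of an unknown competitor with an arbitrarily small margin.

The closest guarantees for reduced bases compare greedy selection with Kolmogorov widths over a prescribed parameter set [2, 3, 4]; optimal snapshot subsets are studied in [5]. Posterior-adapted surrogates are developed in [6, 7] and surveyed in [8]. For Gaussian process surrogates, Oliveira, Ott and Ramos [9] draw design points from an optimistic posterior, and Li [10] proves budget-dependent total variation bounds for a posterior-weighted design. These results give consistency, or rates under a regularity model. We know of no earlier result that compares a posterior approximation with all black-box methods on each problem.

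That form of comparison is the instance optimality of Fagin, Lotem and Naor [11]. It has been studied for Lipschitz integration [12] and for certified Lipschitz optimization [13], where a margin like our $\varepsilon$ also appears. Our cost model extends the matrix–vector model for a single linear system [14, 15]. The enclosure in Section 3 is Krein's description of symmetric extensions [16], which is related to Gauss–Radau bounds [17]. Refining where two envelopes disagree is the idea of adaptive rejection sampling [18]. Enrichment by gradients and residuals is used in low-rank methods [19, 20]. Our determinant argument is a variant of those in [3, 21].

Section 2 sets out the problem and the cost model, and Section 3 presents the algorithm. Section 4 proves the main theorem. Section 5 gives two lower bounds and a comparison with surrogates that exploit parametric smoothness. Section 6 treats the porous-medium example, and Section 7 concludes.

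## 2. Bayesian inversion and its full-order cost

This section defines the class of problems and the benchmark. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\preceq$ for the order on symmetric matrices.

### 2.1. Posterior formulation

Let $\pi_0$ be a prior on a measurable space $\mathbb X$. The state $u(x)\in\mathbb R^n$ and the output $F(x)\in\mathbb R^{N_{\rm d}}$ are defined by

$$
A(x)u(x)=q(x),\qquad F(x)=C(x)u(x),
$$

where $A$, $q$ and $C$ are measurable in $x$. Given a misfit function $\Phi$, the likelihood, evidence and posterior are

$$
L(x)=e^{-\Phi(F(x))},\qquad Z=\int L\,d\pi_0,\qquad d\pi=Z^{-1}L\,d\pi_0 .
$$

Fix $\kappa\ge1$. For $0\le t\le\frac12$, put

$$
\mu_+=1+t,\qquad \mu_-=(1-t)/\kappa ,
$$

and let $\mathcal A_t$ be the class of measurable families of symmetric matrices with $\mu_-I\preceq A(x)^{-1}\preceq\mu_+I$ for all $x$. We call such a family a *model*.

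**Assumption 1.** The prior has no atoms. The true model belongs to $\mathcal A_0$, that is, $I\preceq A(x)\preceq\kappa I$. Moreover $|q(x)|\le1$, $\|C(x)\|\le1$, and $\Phi$ is $\Lambda$-Lipschitz on $\{|y|\le2\}$ for some $\Lambda\ge1$.

The unit bounds are normalizations. For a finite element discretization of $-\nabla\cdot(k\nabla u)$, written in a basis orthonormal for the Dirichlet inner product, $\kappa$ is the contrast of $k$ and does not depend on the mesh. For data $d$ with Gaussian noise, $\Phi(y)=|y-d|^2/(2\sigma^2)$ has Lipschitz constant at most $(2+|d|)/\sigma^2$ on the ball.

### 2.2. Full-order operations and the benchmark

A *method* knows $\pi_0$, $q$, $C$, $\Phi$ and $\kappa$. It learns about $A$ through adaptively chosen *operations* of two kinds.

1. A **solve** takes $x$ and $f\in\mathbb R^n$ and returns $A(x)^{-1}f$.
2. An **application** takes $v\in\mathbb R^n$ and returns the function $x\mapsto A(x)v$.

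An application is the usual precomputation for a new basis vector. If $A(x)=\sum_{i=1}^Q\theta_i(x)A_i$, it consists of $Q$ matrix–vector products. Each operation costs one unit, and all other computation is free. The method finally returns a probability measure. It is *$\delta$-accurate on $\mathcal A_t$* if, for every model in $\mathcal A_t$, this measure is within total variation distance $\delta$ of that model's posterior. A randomized method must meet this requirement for every outcome of its random choices.

**Definition 2.** $\mathrm{OPT}_\varepsilon(A,\delta)$ is the smallest number of operations used on the model $A$ by any deterministic method that is $\delta$-accurate on $\mathcal A_\varepsilon$.

The minimum is taken separately for each $A$. The minimizing method can guess the posterior and the ideal basis, and it pays only for verifying the guess. Admitting randomized methods would not change the minimum, since their random choices can be fixed. Admitting occasional failure would make the benchmark trivial, because one application to a Gaussian vector tests any guessed model.

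## 3. Two-sided reduced-order model and gap sampling algorithm

We first describe exactly what the action of the model on a subspace reveals about the likelihood. We then use this description to choose the subspace.

### 3.1. Posterior enclosure

Fix $t$, a subspace $V\subset\mathbb R^n$ and a parameter $x$, which we omit from the notation. The matrices

$$
N_+=\mu_+I-A^{-1},\qquad N_-=A^{-1}-\mu_-I
$$

are positive semidefinite. For vectors $f$ and $v$ with residual $r=f-Av$, expanding $r\cdot A^{-1}r$ gives

$$
E_\pm(f,v):=2f\cdot v-v\cdot Av+\mu_\pm|r|^2=f\cdot A^{-1}f\pm r\cdot N_\pm r. \tag{1}
$$

Define positive semidefinite matrices $D_\pm$, and from them $G_\pm$ and $D$, by

$$
f\cdot D_\pm f=\min_{v\in V}\,r\cdot N_\pm r,\qquad G_\pm=A^{-1}\pm D_\pm,\qquad D=G_+-G_- .
$$

By (1), $f\cdot G_+f=\min_{v\in V}E_+(f,v)$ and $f\cdot G_-f=\max_{v\in V}E_-(f,v)$. Both are computable from the action of $A$ on $V$. The optimal $v$ solves a Petrov–Galerkin system of size $\dim V$, namely

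$$
g_\pm(f):=AN_\pm r=\pm(\mu_\pm A-I)\,r\ \perp\ V. \tag{2}
$$

We call $g_\pm(f)$ the *corrections*. For $t>0$, the matrices $N_\pm$ are definite, so the optimal $v$ is unique and $g_\pm$ is linear in $f$. Since $N_++N_-\preceq(1+t)I$, we also have

$$
f\cdot Df\le(1+t)\,|f-Av|^2\qquad\text{for all }v\in V. \tag{3}
$$

The next lemma is a form of Krein's theorem [16]. We include its short proof.

**Lemma 3.** *A symmetric matrix $B$ satisfies $G_-\preceq B\preceq G_+$ if and only if $\mu_-I\preceq B\preceq\mu_+I$ and $B^{-1}$ agrees with $A$ on $V$.*

*Proof.* Suppose the latter conditions hold. For $v\in V$, the numbers $E_\pm(f,v)$ do not change when $A$ is replaced by $B^{-1}$. Then (1) gives $E_-(f,v)\le f\cdot Bf\le E_+(f,v)$, and we optimize over $v$.

Conversely, let $G_-\preceq B\preceq G_+$. The choice $v=0$ shows that $\mu_-I\preceq G_-$ and $G_+\preceq\mu_+I$. Both $D_+$ and $D_-$ annihilate $AV$. Since $0\preceq B-G_-\preceq D_++D_-$, so does $B-G_-$. Hence $B=G_-=A^{-1}$ on $AV$. ∎

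The outputs compatible with the action on $V$ therefore form the set

$$
S_V^t(x)=\{CBq:\ G_-\preceq B\preceq G_+\}.
$$

It contains $F(x)$ and lies in the ball of radius $3/2$.

To describe this set, let $H_-\preceq H_+$ be symmetric operators on any Euclidean space, and put $\Delta=H_+-H_-$. The operators between them are $\frac12(H_++H_-)+\frac12\Delta^{1/2}T\Delta^{1/2}$, where $T$ is symmetric and $\|T\|\le1$. Scaled reflections map a given vector to any vector that is no longer than it. Consequently

$$
\max_{H_-\preceq B\preceq H_+}c\cdot Bq=\tfrac12\,c\cdot(H_++H_-)q+\tfrac12\sqrt{(c\cdot\Delta c)(q\cdot\Delta q)}. \tag{4}
$$

In particular, $S_V^t(x)$ is an explicit ellipsoid, and

$$
\operatorname{diam}S_V^t(x)=|D^{1/2}q|\,\max_{|\lambda|=1}|D^{1/2}C^T\lambda|. \tag{5}
$$

For a measurable family of compact sets $S(x)\ni F(x)$, define its *envelopes* and its *gap* by

$$
L^+(x)=\max_{y\in S(x)}e^{-\Phi(y)},\qquad L^-(x)=\min_{y\in S(x)}e^{-\Phi(y)},\qquad \Gamma(S)=\int(L^+-L^-)\,d\pi_0 .
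$$

### 3.2. The algorithm

---

**Algorithm 1: Gap sampling**

**Require:** a tolerance $\delta\in(0,1)$ and a margin $\varepsilon\in(0,\frac12]$. Start from $V=\{0\}$. All reduced quantities use $t=\varepsilon/2$, and $L^\pm$ are the envelopes of $S_V^{\varepsilon/2}$.

1. If $\Gamma(S_V^{\varepsilon/2})\le\delta\int L^+d\pi_0$, stop and return $\pi^+\propto L^+\pi_0$.
2. Draw $x$ from the probability measure proportional to $(L^+-L^-)\pi_0$.
3. At $x$, form $g_+(f)$ and $g_-(f)$ for $f=q$ and for each column $f$ of $C^T$.
4. At $x$, take a maximizer $\lambda$ in (5), and solve $Au=q$ and $Az=C^T\lambda$.
5. Add the vectors from Lines 3 and 4 to $V$, apply the model to them, and return to Line 1.

---

A *step* is one pass through Lines 2–5. It uses at most $4N_{\rm d}+8$ operations. A parameter with $L^+>L^-$ has $u\notin V$, so there are at most $n$ steps.

Write $Z^+=\int L^+d\pi_0$. At termination, $(1-\delta)Z^+\le Z\le Z^+$ and $\pi^+\ge(Z/Z^+)\pi$. The algorithm is therefore $\delta$-accurate on $\mathcal A_0$, and it certifies the evidence as well.

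The output also gives exact independent posterior samples. Draw $x\sim\pi^+$, draw $U$ uniformly from $[0,L^+(x)]$, and accept if $U\le L(x)$. A solve is needed only if $U>L^-(x)$. On average this happens at most $\delta/(1-\delta)$ times per accepted sample.

Lines 1 and 2 have a sampling interpretation. Flag each draw from $\pi^+$ with probability $1-L^-/L^+$. Flagged draws have the law in Line 2, and Line 1 asks that the probability of a flag be at most $\delta$. The stopping test is thus a rigorous counterpart of the finite adaptation criterion of [1], which ends enrichment once it has become rare.

## 4. Properties of the algorithm

We show that every accurate method implicitly constructs a subspace with a small gap. We then show that Algorithm 1 catches up with any such subspace without knowing it.

### 4.1. The subspace behind an accurate method

Suppose a deterministic method makes $k$ operations on $A$. Let $W$ be spanned by the vectors submitted to its applications and the vectors returned by its solves. Then $\dim W\le k$. Any model that agrees with $A$ on $W$ at every parameter gives the same answers, and hence the same final output. We call $W$ the *explored subspace*.

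**Proposition 4.** *If a deterministic method is $\delta'$-accurate on $\mathcal A_\varepsilon$ with $\delta'\le1/20$, then its explored subspace satisfies $\Gamma(S_W^\varepsilon)\le18\,\delta'Z$.*

*Proof.* Let $L^\pm$ be the envelopes of $S_W^\varepsilon$. We use the measurable maximum theorem [22, Theorem 18.19]: a function that is measurable in $x$ and continuous in a variable from a compact metric space has a measurable maximizer. Apply it to the contraction $T$ that parametrizes the interval between $G_-$ and $G_+$. By Lemma 3, there are models $A^\pm\in\mathcal A_\varepsilon$ that agree with $A$ on $W$ and have likelihoods $L^\pm$.

The posterior has no atoms, so there is a set $\Omega$ with $\pi(\Omega)=\frac12$. Use $A^+$ or $A^-$ on $\Omega$, and use $A$ elsewhere. The method cannot distinguish either resulting model from $A$, so their posteriors lie within $2\delta'$ of $\pi$. Put

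$$
a=Z^{-1}\int_\Omega(L^+-L)\,d\pi_0,\qquad b=Z^{-1}\int_\Omega(L-L^-)\,d\pi_0 .
$$

The two posteriors give $\Omega$ the masses $(\frac12+a)/(1+a)$ and $(\frac12-b)/(1-b)$. Hence $a/(1+a)\le4\delta'$ and $b/(1-b)\le4\delta'$, which give $a\le5\delta'$ and $b\le4\delta'$. The same bounds hold for the complement of $\Omega$. Adding the four bounds proves the claim. ∎

### 4.2. Catching up with an unknown subspace

Fix a subspace $W$ of dimension $k$ and numbers $\tau,\gamma\in(0,1]$. Call an enlargement $V\subset V'$ *productive* if there are nonzero vectors $g\in V'\cap V^\perp$ and $w\in W$ such that

$$
(g\cdot w)^2\ge\gamma\,|g|^2\left(\operatorname{dist}(w,V)^2+\tau^2|w|^2\right). \tag{6}
$$

**Lemma 5.** *An increasing sequence of subspaces contains at most $\gamma^{-1}k\log(1+\tau^{-2})$ productive enlargements.*

*Proof.* Let the columns of $\mathbf W$ be an orthonormal basis of $W$, and put

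$$
M_V=\tau^2I_k+\mathbf W^TP_{V^\perp}\mathbf W ,
$$

where $P$ denotes orthogonal projection. The determinant of $M_V$ lies in $[\tau^{2k},(1+\tau^2)^k]$ and does not increase as $V$ grows. For a productive enlargement, let $b=\mathbf W^Tg/|g|$. Then $0\prec M_{V'}\preceq M_V-bb^T$, and (6) gives

$$
b\cdot M_V^{-1}b=\max_{y\ne0}\frac{(b\cdot y)^2}{y\cdot M_Vy}\ge\gamma .
$$

Hence $\det M_{V'}\le(1-\gamma)\det M_V\le e^{-\gamma}\det M_V$. ∎

The next lemma is the central step. At any parameter, either the current enclosure is essentially contained in that of $W$, or the corrections make progress toward $W$.

**Lemma 6.** *Let $\tau^2\le\frac12$ and $\gamma=(\varepsilon/(10\kappa))^2$. For every $V$ and $x$, at least one of the following holds.*

*(a) Every point of $S_V^{\varepsilon/2}(x)$ is within $\sqrt2\,\tau$ of $S_W^\varepsilon(x)$.*

*(b) Every enlargement of $V$ that contains the corrections of Line 3 at $x$ is productive.*

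*Proof.* Let $Y$ be spanned by $q$ and the columns of $C^T$. Unprimed matrices refer to $V$ with $t=\varepsilon/2$, and primed matrices refer to $W$ with $t=\varepsilon$.

*Case 1: $f\cdot D_\pm f\le f\cdot D'_\pm f+\tau^2$ for both signs and all unit vectors $f\in Y$.*

Let $G_-\preceq B\preceq G_+$. As quadratic forms on $Y$,

$$
G'_--\tau^2I\preceq B\preceq G'_++\tau^2I .
$$

Apply (4) on $Y$ with $c=C^T\lambda$ and $|\lambda|=1$. Since $|c|,|q|\le1$ and $\|D'\|\le\frac32$,

$$
(c\cdot D'c+2\tau^2)(q\cdot D'q+2\tau^2)\le(c\cdot D'c)(q\cdot D'q)+8\tau^2 .
$$

Thus $\lambda\cdot CBq$ exceeds the support function of $S_W^\varepsilon(x)$ at $\lambda$ by at most $\sqrt2\,\tau$. That set is compact and convex, so (a) follows.

*Case 2: the inequality fails for some sign and some unit vector $f\in Y$.*

Omit the sign from the notation. We have $N'=N+\eta I$ and $N\succeq\eta I$, where $\eta=\varepsilon/2$ for the plus sign and $\eta=\varepsilon/(2\kappa)$ for the minus sign. Also $\|AN_+\|\le5\kappa/4$ and $\|AN_-\|\le1$. In both cases,

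$$
\frac{\eta}{\|AN\|}\ge\frac{2\varepsilon}{5\kappa}. \tag{7}
$$

Let $v\in V$ and $w\in W$ be the optimal vectors for $f$, and put

$$
r=f-Av,\qquad r'=f-Aw,\qquad h=w-v,\qquad \rho^2=|Ah|^2+|r'|^2 .
$$

The correction $g=ANr$ is orthogonal to $V$ by (2), so $g\cdot h=g\cdot w$. By linearity, $g$ lies in the span of the vectors of Line 3.

The assumption of this case reads $r\cdot Nr>r'\cdot Nr'+\eta|r'|^2+\tau^2$. Substituting $r'=r-Ah$ in $r'\cdot Nr'$ gives

$$
2\,g\cdot w>Ah\cdot NAh+\eta|r'|^2+\tau^2\ge\eta(\rho^2+\tau^2).
$$

In particular, $g$ and $w$ are nonzero. Since $r=r'+Ah$, we have $|g|^2\le2\|AN\|^2\rho^2$, and therefore

$$
\frac{(g\cdot w)^2}{|g|^2}\ge\frac{\eta^2}{8\|AN\|^2}\,(\rho^2+\tau^2).
$$

Finally, $A\succeq I$ gives $\operatorname{dist}(w,V)\le|h|\le\rho$ and $|w|\le|Aw|\le1+\rho$. Hence

$$
\operatorname{dist}(w,V)^2+\tau^2|w|^2\le\rho^2+2\tau^2(1+\rho^2)\le2(\rho^2+\tau^2).
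$$

Together with (7), the last two displays give (6). ∎

We next show that the random draw often avoids the first alternative.

**Lemma 7.** *Let $S^*(x)\ni F(x)$ be a measurable family of compact subsets of $\{|y|\le2\}$ with $\Gamma(S^*)\le\frac38\delta Z$. At any step, and conditionally on the past, the following event has probability at most $\frac12$: at the drawn parameter $x$, every point of $S_V^{\varepsilon/2}(x)$ is within $\delta/(20\Lambda)$ of $S^*(x)$.*

*Proof.* Let $L_*^\pm$ be the envelopes of $S^*$, and put $\zeta=\delta/20$. On the set of parameters in question, $L^+\le e^\zeta L_*^+$ and $L^-\ge e^{-\zeta}L_*^-$. Since $L_*^-\le L$,

$$
L^+-L^-\le e^\zeta(L_*^+-L_*^-)+2\sinh(\zeta)\,L .
$$

The integral of $L^+-L^-$ over this set is therefore at most

$$
\left(\tfrac38e^{1/20}+2\sinh\tfrac1{20}\right)\delta Z<\tfrac12\delta Z .
$$

Its integral over $\mathbb X$ exceeds $\delta Z^+\ge\delta Z$, because the algorithm has not stopped. ∎

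**Proposition 8.** *If some $k$-dimensional subspace $W$ has $\Gamma(S_W^\varepsilon)\le\frac38\delta Z$, then the expected number of steps of Algorithm 1 is at most $400\,(\kappa/\varepsilon)^2\,k\log(30\Lambda/\delta)$.*

*Proof.* Take $\tau=\delta/(29\Lambda)$. Then $\sqrt2\,\tau\le\delta/(20\Lambda)$ and $1+\tau^{-2}\le(30\Lambda/\delta)^2$. By Lemmas 6 and 7, with $S^*=S_W^\varepsilon$,

$$
\mathbb P(\text{step $j$ is made})\le2\,\mathbb P(\text{step $j$ is made and is productive}).
$$

Sum over $j$ and apply Lemma 5 with $\gamma=(\varepsilon/(10\kappa))^2$. ∎

### 4.3. Instance optimality

**Theorem 9.** *Let Assumption 1 hold, and let $\delta\in(0,1)$ and $\varepsilon\in(0,\frac12]$. Algorithm 1 always returns a measure within total variation distance $\delta$ of the posterior. Each step uses at most $4N_{\rm d}+8$ operations, and*

$$
\mathbb E[\text{number of steps}]\le400\left(\frac\kappa\varepsilon\right)^2\log\!\left(\frac{30\Lambda}{\delta}\right)\mathrm{OPT}_\varepsilon\!\left(A,\frac\delta{50}\right).
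$$

*Proof.* Accuracy and the cost of a step were established in Section 3.2. Apply Proposition 4 to a method that attains $\mathrm{OPT}_\varepsilon(A,\delta/50)$. Since $18/50<3/8$, its explored subspace satisfies the hypothesis of Proposition 8. ∎

The proof of the cost bound does not use Line 4. The bound therefore holds even for a variant that never solves a full system, although the competitor may do so at unit cost. The snapshots provide a separate guarantee, given in Section 5.3.

## 5. Lower bounds and extension to smooth surrogates

This section shows that the factor $\log\Lambda$ and the corrections are both needed. It then considers competitors that use prior knowledge of the parameter dependence.

### 5.1. The logarithm is necessary

A *span method* submits only linear combinations of the vectors $q(x)$, the columns of the matrices $C(x)^T$, and vectors occurring in earlier answers. This is the usual condition for methods of Krylov type. Algorithm 1 satisfies it.

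**Theorem 10.** *Fix $\delta\le\frac14$ and $\varepsilon\le\frac12$. There are problems with $\kappa=3$, $N_{\rm d}=1$, Gaussian noise and arbitrarily large $\Lambda$ that have the following property. Consider any method that is $\delta$-accurate on $\mathcal A_0$ and is either deterministic or a randomized span method. Then some $A\in\mathcal A_0$ has $\mathrm{OPT}_\varepsilon(A,\delta/50)\le2$, while the method's expected cost on $A$ is at least $\frac1{18}\log\Lambda$.*

*Proof.* Let $K$ be large and $n=2K+1$. Take orthonormal vectors $e_0,\dots,e_K$, and put $q=C^T=e_0$. Define

$$
T_\ell=\sum_{j<\ell}(e_je_{j+1}^T+e_{j+1}e_j^T),\qquad A_K=2I-\tfrac14T_K,\qquad A_\ell=2I-\tfrac14(T_\ell+e_\ell e_\ell^T)\quad(\ell<K).
$$

All $A_\ell$ have spectrum in $[\frac32,\frac52]$. Let the prior be uniform on $[0,1)$. For a string $s\in\{0,1\}^K$, let $\ell(x)\le K$ be the length of the common prefix of $s$ and the binary expansion of $x$. Set $A(x)=A_{\ell(x)}$, and let $I_s$ be the interval on which $\ell(x)=K$.

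Let $u=A_K^{-1}e_0$, with coordinates $u_j=u\cdot e_j$ and with $u_{K+1}=0$. The equations $8u_j=u_{j-1}+u_{j+1}$ give $u_j/u_{j-1}\in[\frac18,\frac17]$ for $1\le j\le K$, and $u_0\in[\frac12,1]$. Take $d=u_0$ and $\sigma=64^{-K}/K$. Neither depends on $s$. With $\Lambda=3/\sigma^2$, we have $\log\Lambda\le9K$ for large $K$.

*Two operations suffice.* Let $A'$ be any symmetric positive definite model with $A'(x)u=A(x)u$ for all $x$, and let $F'$ be its output. On $I_s$ we have $F'=d$. Where $\ell(x)=\ell<K$, the inequality $e_0\cdot A'^{-1}e_0\ge2u_0-u\cdot A'u$ gives

$$
F'-d\ge u\cdot(A_K-A_\ell)u=\tfrac14\Big(u_\ell^2-2\sum_{j\ge\ell}u_ju_{j+1}\Big)\ge\tfrac18u_\ell^2\ge64^{-K}=K\sigma .
$$

The posterior of $A'$ is thus within $2^Ke^{-K^2/2}\le\delta/50$ of the uniform law on $I_s$. A method tailored to $A$ solves at one point of $I_s$ and applies the model to the result. If both answers are as expected, it returns this uniform law. Otherwise it determines the model by $n$ applications.

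*Span methods.* Choose $s$ uniformly at random and disclose its digits gradually. We maintain a number $j$ of disclosed digits such that all answers so far lie in $\operatorname{span}(e_0,\dots,e_j)$ and depend on $s$ only through these digits. Initially $j=0$.

For $v$ in this span, $A_\ell v$ is the same for all $\ell>j$. An application therefore requires one more digit. For a solve at $x$, disclose digits until a disclosed digit differs from the corresponding digit of $x$, or until none remain. This determines $A(x)$, preserves the invariant, and requires at most two new digits in conditional expectation.

Different strings have posteriors more than $2\delta$ apart, so the method cannot stop while $j<K$. Its expected cost, averaged over $s$, is therefore at least $K/2$.

*Deterministic methods.* Here we construct the model as the method runs. At the $j$th operation, choose $e_j$ orthogonal to $e_0,\dots,e_{j-1}$ and to all vectors submitted so far. Choose $s_j$ arbitrarily for an application. For a solve at $x$, choose it to differ from the $j$th digit of $x$. The answer is then independent of all later choices. If the method stops before $K$ operations, complete the vectors by the same rule. The digit $s_K$ is still free, which contradicts accuracy. ∎

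### 5.2. Snapshots alone do not suffice

A *snapshot method* solves at $x$ only with right-hand sides in the span of $q(x)$ and the columns of $C(x)^T$. It applies the model only to combinations of the solutions it has obtained. It may select parameters by any rule, random or not, and process the answers in any way.

**Theorem 11.** *There is an absolute constant $\varepsilon_0>0$ with the following property. For each $\delta\le\frac1{10}$ there is a $\Lambda$ such that, for every $m$, some problem with $\kappa=3$, $N_{\rm d}=1$ and this $\Lambda$ satisfies both statements below.*

*(a) $\mathrm{OPT}_{\varepsilon_0}(A,\delta/50)\le3$.*

*(b) Every snapshot method that is $\delta$-accurate on $\mathcal A_0$ makes more than $m/2$ solves on $A$.*

*Proof.* We begin in $\mathbb R^3$. Let $J$ be tridiagonal, with diagonal entries $2$ and off-diagonal entries $-\frac12$. Its spectrum lies in $(1,3)$. Put

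$$
u=J^{-1}e_1,\qquad \bar u=u-u_3e_3,\qquad M=J-\tfrac13J^2\succ0 ,
$$

and note that $u_3>0$. For $t=0$ and a subspace $V$, the lower bound of Section 3.1 is

$$
e_1\cdot G_-e_1=u_1-\min_{v\in V}(u-v)\cdot M(u-v).
$$

Let $d\in[\frac13,1]$ be its value for $V=\operatorname{span}(\bar u)$.

The value for $V=\operatorname{span}(e_1,e_2)$ is strictly larger. Otherwise some multiple $c\bar u$ would be optimal in this plane, and

$$
M(u-c\bar u)=(1-c)Mu+cu_3Me_3
$$

would vanish in its first two coordinates. These coordinates are $(\frac13,\frac16)$ for $Mu$ and $(-\frac1{12},\frac16)$ for $Me_3$. The two pairs are linearly independent, so we would have both $c=1$ and $c=0$.

By continuity, there are $\varepsilon_0,c_0>0$ such that the lower bound for $\operatorname{span}(e_1,e_2)$ at $t=\varepsilon_0$ is at least $d+c_0$. On the other hand, Lemma 3 supplies a matrix $J'$ with

$$
I\preceq J'\preceq3I,\qquad J'\bar u=J\bar u,\qquad e_1\cdot J'^{-1}e_1=d .
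$$

Now take an orthonormal basis $e_0,e_1,e_2,h_1,\dots,h_m$. Split the parameter space into a set $X_0$ of prior mass $\frac12$ and cells $X_1,\dots,X_m$ of mass $1/(2m)$. On $X_0$, put $q=C^T=e_0$ and $A=I/d$. On $X_i$, put $q=C^T=e_1$, and let $A$ act as $J$ on $\operatorname{span}(e_1,e_2,h_i)$ and as $2I$ on its orthogonal complement. Take the datum $d$ and Gaussian noise with $e^{-c_0^2/(2\sigma^2)}=\delta/50$.

Any model in $\mathcal A_{\varepsilon_0}$ that agrees with $A$ on $e_0,e_1,e_2$ has output $d$ on $X_0$ and output at least $d+c_0$ elsewhere. Its posterior is within $\delta/50$ of the prior conditioned on $X_0$. Three applications verify this, which proves (a).

Every snapshot is a multiple of $e_0$ or of some $\bar u+u_3h_i$. Suppose a run solves in at most $m/2$ cells. Replace $J$ by $J'$ in all the other cells. This changes none of the answers. The modified cells now have posterior mass at least $\frac14$, whereas before they had at most $\delta/50$. The difference exceeds $2\delta$, which proves (b). ∎

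By Theorem 9, Algorithm 1 with $\varepsilon=\varepsilon_0$ solves these problems at an expected cost bounded independently of $m$.

### 5.3. Surrogates that exploit parametric smoothness

The class $\mathcal A_\varepsilon$ imposes no regularity in $x$, whereas error bounds for polynomial and kernel surrogates rely on such regularity. We can compare with these surrogates too, at the price of enlarging their error bars.

Call a deterministic procedure a *certified surrogate for $A$* if it returns measurable functions $\widetilde F$ and $R$ such that the output is within $R(x)$ of $\widetilde F(x)$ for every $x$. We require this to be correct only for the models $A(x)+E$, where $E$ is symmetric, independent of $x$, of rank at most two, and of norm at most $\frac15$. The procedure may thus know the entire parameter dependence in advance.

**Theorem 12.** *Let Assumption 1 hold, and let a certified surrogate use $k$ operations on $A$. Suppose that the sets*

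$$
S^*(x)=\{y:\ |y|\le2,\ |y-\widetilde F(x)|\le201\kappa^2R(x)\}
$$

*satisfy $\Gamma(S^*)\le\frac38\delta Z$. Then the expected number of steps of Algorithm 1 is at most $52\,k\log(141\kappa^2\Lambda/\delta)$. This remains true if Line 3 is omitted, in which case a step costs four operations.*

*Proof.* Let $W$ be the surrogate's explored subspace. Fix $V$ and $x$, let $u$ and $z$ be as in Line 4, and put $a=\operatorname{dist}(u,W)$ and $b=\operatorname{dist}(z,W)$.

We first show that $ab\le40R(x)$. We may assume $ab>0$. Let $\hat u$ and $\hat z$ be the normalized projections of $u$ and $z$ onto $W^\perp$, and put $E=(\hat u\hat z^T+\hat z\hat u^T)/10$. This matrix annihilates $W$, so the surrogate returns the same functions for $A+E$. If $F'$ is the perturbed output, then

$$
2R(x)\ge\lambda\cdot(F-F')=z\cdot Eu-Ez\cdot(A+E)^{-1}Eu\ge\frac{ab}{10}-\frac54\cdot\frac{ab}{25}=\frac{ab}{20}.
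$$

Next put $\tau=\delta/(140\kappa^2\Lambda)$. Suppose that some $y\in\{u,z\}$ satisfies

$$
s:=\operatorname{dist}(y,V)>2\operatorname{dist}(y,W)+\tau .
$$

Take $g=P_{V^\perp}y$ and $w=P_Wy$. Then $|g|=s$, $g\cdot w\ge s^2/2$, $\operatorname{dist}(w,V)\le3s/2$ and $\tau|w|\le s$. The step is therefore productive with $\gamma=1/13$.

If there is no such $y$, then (3) and (5), together with $a,b,\tau\le1$, give

$$
\operatorname{diam}S_V^{\varepsilon/2}(x)\le\tfrac54\kappa^2(2a+\tau)(2b+\tau)\le200\kappa^2R(x)+\frac{\delta}{20\Lambda}.
$$

Any point of the enclosure can then be moved into $S^*(x)$ by moving it at most $\delta/(20\Lambda)$ toward $F(x)$. By Lemma 7, each step is productive with conditional probability at least $\frac12$. Lemma 5 completes the proof as in Proposition 8. ∎

## 6. An example from porous-medium flow

It was suggested in [1] that data-driven bases may scale better with the parameter dimension than bases built offline. The following example shows that the difference can be exponential, even when the cost of finding the posterior is included.

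Let $b=(b_1,\dots,b_p)$ be the first $p$ Rademacher functions on $(0,1)$. The pressure $h$ solves

$$
-(k_xh')'=0,\qquad h(0)=0,\qquad (k_xh')(1)=1,\qquad k_x=2+x\cdot b .
$$

Under the prior, the $x_i$ are independent and uniform on $\{1/(2p)\le|x_i|\le1/p\}$. We use $u=h'$ as the state. It lies in the $2^p$-dimensional space of dyadic step functions, with the $L^2$ inner product. Then $A(x)$ is multiplication by $k_x$, $q=1$ and $\kappa=3$.

The $p+1$ outputs are $\int u=h(1)$ and $\int b_iu$. The noise is Gaussian with $\sigma=200^{-p}$.

**Proposition 13.** *Fix $\delta$ and $\varepsilon$, and let $p$ be large.*

*(a) Suppose $d=F(x^*)+\sigma e$, with $x^*$ in the support of the prior and $|e|\le p$. Then Algorithm 1 makes $O(p^2)$ steps and $O(p^3)$ operations in expectation.*

*(b) Let $V$ be any subspace chosen without the data. The set on which its Galerkin model reproduces $h(1)$ to within $\sigma$ has prior measure at most $2^{-p}\dim V$. The same bound holds for its posterior measure, averaged over data from the prior predictive distribution.*

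*Proof.* (a) Let $Y=\operatorname{span}(1,b_1,\dots,b_p)$, let $W=\{f/k_{x^*}:f\in Y\}$, and put $\rho=|x-x^*|$. Expanding the fourth power shows that $\|f\|_{L^4}^4\le3\|f\|_{L^2}^4$ on $Y$. For $f\in Y$, the residual of $f/k_{x^*}$ at $x$ is $((x^*-x)\cdot b)f/k_{x^*}$. Its norm is thus at most $\sqrt3\,\rho\,\|f\|_{L^2}$. By (3) and (5),

$$
\operatorname{diam}S_W^\varepsilon(x)\le5\rho^2 .
$$

The last $p$ outputs form the gradient of $x\mapsto\int\log k_x$, whose Hessian is $\preceq-I/9$ on $[-1/p,1/p]^p$. Also $\|1/k_x-1/k_{x^*}\|_{L^2}\le\rho$. Hence

$$
\rho/9\le|F(x)-F(x^*)|\le\rho .
$$

Integrating over $\max_i|x_i-x_i^*|\le\sigma$ gives $Z\ge\sigma^pe^{-2p^2}=e^{-O(p^2)}$.

Since $\rho\le2/\sqrt p$, we have $5\rho^2\le\rho/18$ for large $p$. Where $\rho>p^2\sigma$, the upper envelope of $S_W^\varepsilon$ is therefore at most $\exp(-\frac12(p^2/18-p)^2)=o(Z)$. Where $\rho\le p^2\sigma$, the enclosure has diameter at most $5p^4\sigma^2$ and lies within $O(p^2\sigma)$ of $d$. There the misfit varies by $O(p^6\sigma)$ over the enclosure, so $L^+-L^-=o(1)L$ uniformly.

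It follows that $\Gamma(S_W^\varepsilon)=o(Z)$. Proposition 8 applies with $k=p+1$ and $\log\Lambda=O(p)$.

(b) Fix $x$ in the support of the prior. The $2^p$ states obtained by changing the signs of its coordinates are the translates of the function $b\mapsto1/(2+x\cdot b)$ on the group $\{\pm1\}^p$. The linear map from coefficients to combinations of these states therefore has singular values $2^{p/2}|\hat u(S)|$, where $\hat u(S)$, $S\subset\{1,\dots,p\}$, are the Walsh coefficients of this function.

We may assume that all $x_i<0$. Every term of the series $\sum_j2^{-j-1}(-x\cdot b)^j$ then has nonnegative Walsh coefficients. The term $j=|S|$ gives

$$
\hat u(S)\ge\frac{j!}{2(4p)^j}\ge c_p:=\tfrac12(4e)^{-p}.
$$

Suppose more than $\dim V$ of the states were at distance less than $c_p$ from $V$. Some combination of them with a unit coefficient vector would be orthogonal to $V$. Its norm would be less than $2^{p/2}c_p$, contradicting the singular value bound.

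The prior is invariant under sign changes, so the set on which $\operatorname{dist}(u(x),V)<c_p$ has prior measure at most $2^{-p}\dim V$. The Galerkin error in $h(1)=q\cdot u$ equals the squared energy error of the state. Outside this set it is at least $c_p^2$, which exceeds $\sigma$ for $p\ge3$. Finally, the posterior averaged over the data is the prior. ∎

## 7. Conclusion

For symmetric coercive models, and for fixed condition number, spectral margin and number of observations, computing a certified posterior takes only a logarithmic factor more full-order operations than verifying one. A single data-driven reduced basis algorithm achieves this on every problem that satisfies Assumption 1. Its enrichment points are drawn from the unresolved part of the posterior, in the spirit of [1]. Its basis also contains residual corrections, and no method restricted to snapshots has the same guarantee.

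Several questions remain. We treat the integrals and draws in Lines 1 and 2 as exact and do not bound their cost, which can be large when the reduced posterior is hard to sample. We do not claim that the dependence on $\kappa$, $\varepsilon$, $N_{\rm d}$ or $\delta$ is optimal. Theorem 10 uses problems with bounded $\mathrm{OPT}$, so it does not exclude a bound in which the logarithm enters additively. Nonsymmetric and nonlinear state equations, and untruncated log-normal coefficients, are outside the present analysis.

## References

1. Cui T, Marzouk YM, Willcox KE. Data-driven model reduction for the Bayesian solution of inverse problems. *International Journal for Numerical Methods in Engineering* 2015; **102**:966–990. arXiv:1403.4290.
2. Binev P, Cohen A, Dahmen W, DeVore R, Petrova G, Wojtaszczyk P. Convergence rates for greedy algorithms in reduced basis methods. *SIAM Journal on Mathematical Analysis* 2011; **43**:1457–1472.
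3. DeVore R, Petrova G, Wojtaszczyk P. Greedy algorithms for reduced bases in Banach spaces. *Constructive Approximation* 2013; **37**:455–466.
4. Cohen A, Dahmen W, DeVore R. Reduced basis greedy selection using random training sets. arXiv:1810.09344, 2018.
5. Neumayer S, Ullrich T. A sharp bound for sampling widths in the uniform norm: kernel $D$-optimal designs and oversampling. arXiv:2609.15556, 2026.
6. Conrad PR, Marzouk YM, Pillai NS, Smith A. Accelerating asymptotically exact MCMC for computationally intensive models via local approximations. arXiv:1402.1694, 2014.
7. Chen P, Ghattas O. Stein variational reduced basis Bayesian inversion. arXiv:2002.10924, 2020.
8. Roberts AG, Dietze MC, Huggins JH. Surrogate-based Bayesian inference: uncertainty quantification and active learning. arXiv:2603.13646, 2026.
9. Oliveira R, Ott L, Ramos F. No-regret approximate inference via Bayesian optimisation. *Uncertainty in Artificial Intelligence*, 2021.
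10. Li D. Robust surrogate-based Bayesian inference via sampling-based adaptive active learning (SALE). arXiv:2608.00841, 2026.
11. Fagin R, Lotem A, Naor M. Optimal aggregation algorithms for middleware. *Journal of Computer and System Sciences* 2003; **66**:614–656.
12. Baran I, Demaine ED, Katz DA. Optimally adaptive integration of univariate Lipschitz functions. *Algorithmica* 2008; **50**:255–278.
13. Bachoc F, Cesari T, Gerchinovitz S. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. arXiv:2102.01977, 2021.
14. Nemirovsky AS. Information-based complexity of linear operator equations. *Journal of Complexity* 1992; **8**:153–175.
15. Dereziński M, Epperly EN, Meyer RA. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
16. Krein MG. The theory of self-adjoint extensions of semi-bounded Hermitian transformations and its applications, I. *Matematicheskii Sbornik* 1947; **20**:431–495.
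17. Zimmerling J, Druskin V, Simoncini V. Monotonicity, bounds and extrapolation of block-Gauss and Gauss–Radau quadrature for computing $B^T\phi(A)B$. arXiv:2407.21505, 2024.
18. Gilks WR, Wild P. Adaptive rejection sampling for Gibbs sampling. *Applied Statistics* 1992; **41**:337–348.
19. Shalev-Shwartz S, Gonen A, Shamir O. Large-scale convex minimization with a low-rank constraint. *International Conference on Machine Learning*, 2011.
20. Dolgov SV, Savostyanov DV. Alternating minimal energy methods for linear systems in higher dimensions. *SIAM Journal on Scientific Computing* 2014; **36**:A2248–A2271.
21. Abbasi-Yadkori Y, Pál D, Szepesvári C. Improved algorithms for linear stochastic bandits. *Advances in Neural Information Processing Systems*, 2011.
22. Aliprantis CD, Border KC. *Infinite Dimensional Analysis*, 3rd edn. Springer: Berlin, 2006.
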